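# Feedback lockdowns in SIR models: A short proof of two infinite-horizon performance bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lockdowns are often tuned to stabilize either the reproduction number or the fraction of infected. For an SIR epidemic with hospital congestion, Cianfanelli, Parise, Acemoglu, Como and Ozdaglar computed the cost of both policies and bounded their excess over the optimal cost. In their setting the horizon is infinite, lockdown is fully effective, the epidemic starts before herd immunity, and the optimum is taken over controls that stop at herd immunity. We give a short, self-contained proof of these results, with a few misprints corrected. The main observation is that the running epidemic cost is the time derivative of a quadratic polynomial in the state, up to a term that vanishes outside lockdown. Uncontrolled phases therefore need no integration, and one change of variable gives the cost of both policies.

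## I. INTRODUCTION

A lockdown saves lives at an economic price that is paid for as long as it lasts. In [3], [4] this trade-off is posed as an optimal control problem for the SIR model [2], where hospital congestion makes mortality quadratic in the fraction of infected. Such problems are usually solved numerically, so it is useful to know how much a simple feedback rule can lose. Cianfanelli et al. [1] address this question for two rules. Policy A holds the reproduction number constant. Policy B holds the fraction of infected constant, like the policy that Miclo, Spiro and Weibull [5] prove optimal under a hard capacity constraint. Theorems 1 and 2 of [1] bound the loss of each policy by its exact cost minus an explicit lower bound on the optimal cost.

The proof in [1], the only one we know, splits the cost into three integrals and evaluates them phase by phase. It derives a formula involving squared logarithms for uncontrolled phases and applies it four times. It also solves the dynamics of Policy A in time, imports the lockdown profile of Policy B from [5], and compares controlled trajectories with the peak of the uncontrolled epidemic.

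We make two simplifications. First, differentiating one quadratic polynomial reduces the cost of *any* control to a function of the final size plus an integral over the lockdown period. Second, during lockdown Policy B is just Policy A with target one, started from a different state. The trajectory is then a line segment, and the remaining integral is computed once for both policies. No time profile or switching time has to be found.

Several ingredients are known, and we reprove what we use. The derivative of the classical first integral under control, and the resulting final size equation, appear in [6, Lemmas 1 and 2]. Freddi and Goreac show that an integrable control leads to herd immunity, and they use the susceptible fraction as independent variable [7, Theorem 2.6 and Remark 2.8]. Squares of sums of compartments are a standard ingredient of Lyapunov functions for endemic models, see e.g. [8]. For the lower bound we keep the pointwise inequality of [1] and its splitting at herd immunity, and we shorten the integration.

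As in [1], the horizon is infinite and the benchmark is the best control that stops at herd immunity. The ranking of the two policies in [1] comes from evaluating the formulas at particular parameters, and we make no general claim about it.

## II. MODEL AND PROBLEM FORMULATION

A control is a measurable function $L:[0,\infty)\to[0,1]$, the fraction of the population in lockdown. As in the theorems of [1], lockdown is fully effective, so it removes a fraction
$$w:=1-(1-L)^2=L(2-L)$$
of the contacts. The fractions $s$ of susceptible and $i$ of infected agents obey, almost everywhere,
$$\dot s=-\beta(1-w)si,\qquad \dot i=\beta(1-w)si-\gamma i, \tag{1}$$
with $\beta,\gamma>0$. The recovered fraction is $r=1-s-i$. We write $h:=\gamma/\beta$ for the herd immunity threshold and assume throughout that
$$s_0\ge h,\qquad i_0>0,\qquad s_0+i_0\le 1 .$$
These conditions are implicit in [1]. Both $s$ and $i$ stay positive.

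### Reproduction number

The controlled reproduction number is $R_L:=(1-w)s/h$. When $s\ge\rho h$, it is brought to a target $\rho>0$ by the lockdown
$$L=1-\sqrt{\rho h/s}. \tag{2}$$

### Optimal control

Given mortality coefficients $\gamma_0,\gamma_1\ge0$ and a weight $\kappa\ge0$, the cost of a control is
$$C(L):=\int_0^\infty\big(L+\kappa\gamma_0\, i+\kappa\gamma_1\, i^2\big)\,dt .$$
We abbreviate $a:=\kappa\gamma_0/\gamma$ and $b:=\kappa\gamma_1/\gamma$. Following [1], $C_{opt}$ is the infimum of $C(L)$ over the controls such that $L(t)=0$ whenever $s(t)\le h$.

## III. TWO FEEDBACK POLICIES

### A. Policy A: constant reproduction number

Given a target $\rho>0$, the policy has two phases:

1. apply (2) as long as $s>\rho h$;
2. set $L=0$ from then on.

Its cost is denoted by $C_A(\rho)$.

### B. Policy B: constant fraction of infected

Given a target $\iota>0$, the policy has three phases:

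1. until $i=\iota$, set $L=0$ if $i_0<\iota$, and $L=1$ if $i_0>\iota$;
2. keep $i=\iota$ as long as $s>h$;
3. set $L=0$ from then on.

Its cost is denoted by $C_B(\iota)$. Since $\dot i=(R_L-1)\gamma i$, the second phase is exactly (2) with $\rho=1$.

## IV. RESULTS

We first derive an identity for the cost of an arbitrary control, and then deduce the performance bounds.

### A. A cost identity

Let
$$H(s,i):=s+i-h\ln s,\qquad Q(s,i):=\tfrac12(s+i)^2-hs .$$
By (1), we have $h\dot s=-\gamma(1-w)si$, and along every trajectory
$$
\begin{aligned}
\tfrac{d}{dt}(s+i)&=-\gamma i,\\
\dot H&=-\gamma i+\gamma(1-w)i=-\gamma wi,\\
\dot Q&=-\gamma i(s+i)+\gamma(1-w)si=-\gamma i^2-\gamma wsi .
\end{aligned}\tag{3}
$$

On $(0,h]$ the function $x\mapsto H(x,0)$ decreases strictly from $+\infty$ to its global minimum, and on $[h,\infty)$ it increases strictly. Hence for $s>0$ and $i\ge0$ there is a unique $\sigma(s,i)\in(0,h]$ such that
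$$H(\sigma(s,i),0)=H(s,i).$$
We also define the quadratic polynomial
$$G(x):=a(s_0+i_0-x)+b\,[Q(s_0,i_0)-Q(x,0)] .$$

**Lemma 1 (Cost identity).** Under any control, the state converges to a point $(s_\infty,0)$, and
$$C(L)=G(s_\infty)+\int_0^\infty (L-b\gamma\, wsi)\,dt . \tag{4}$$
If $\int_0^\infty L\,dt<\infty$, then $s_\infty<h$. If $L=0$ after a time $\tau$, then $s_\infty=\sigma(s(\tau),i(\tau))$.

*Proof.* Both $s$ and $s+i$ are positive and nonincreasing, so $s$ and $i$ converge. By (3), $\gamma\int_0^\infty i\,dt\le1$, so $i\to0$. Again by (3), the running cost equals
$$L-b\gamma\, wsi-\tfrac{d}{dt}\big[a(s+i)+bQ\big],$$
and integration gives (4).

If $s\ge h$ at all times, then $\frac{d}{dt}\ln i\ge-\gamma w\ge-2\gamma L$, and $i\to0$ forces $\int_0^\infty L\,dt=\infty$. This proves the second claim.

If $L=0$ after $\tau$, then $H$ is constant after $\tau$. Thus $s_\infty>0$ and $H(s_\infty,0)=H(s(\tau),i(\tau))$, while $s_\infty<h$ by the second claim. ∎

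The integrand in (4) vanishes when $L=0$. The next lemma evaluates the integral on the phase that the two policies share.

**Lemma 2 (Controlled phase).** Let $\rho\ge1$. Starting from a state $(s_1,i_1)$ with $s_1\ge\rho h$ and $i_1>0$, apply (2) as long as $s>\rho h$. Then the state moves along the line
$$\rho\, i=\rho\, i_1+(\rho-1)(s_1-s) \tag{5}$$
and reaches $s=\rho h$ in finite time. The contribution of this phase to the integral in (4) is
$$K_\rho(s_1,i_1):=\frac1\gamma\int_{\rho h}^{s_1}\frac{1-\sqrt{\rho h/x}}{\rho i_1+(\rho-1)(s_1-x)}\,dx-\frac{b\,(s_1-\rho h)^2}{2\rho}. \tag{6}$$

*Proof.* Under (2) we have $\dot s=-\rho\gamma i$ and $\dot i=(\rho-1)\gamma i$. This gives (5), and also $\dot s\le-\rho\gamma i_1$, so the phase ends. Substituting $ws=s-\rho h$ and $dt=-ds/(\rho\gamma i)$ in the integral gives (6). ∎

### B. Performance bounds

Put
$$i_{max}:=H(s_0,i_0)-H(h,0).$$
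The following three propositions are proved in the Appendix.

**Proposition 1.** Let $1<\rho\le s_0/h$, and set
$$p:=\rho h,\qquad i_\rho:=i_0+\Big(1-\frac1\rho\Big)(s_0-p),\qquad m:=s_0+\frac{\rho\, i_0}{\rho-1}.$$
Then $C_A(\rho)$ equals
$$
\begin{aligned}
\Phi_A(\rho):={}&G(\sigma(p,i_\rho))-\frac{b\,(s_0-p)^2}{2\rho}\\
&+\frac1{(\rho-1)\gamma}\left[\ln\frac{m-p}{m-s_0}-2\sqrt{\frac pm}\left(\operatorname{artanh}\sqrt{\frac{s_0}m}-\operatorname{artanh}\sqrt{\frac pm}\right)\right].
\end{aligned}
$$

**Proposition 2.** Let $i_0\le\iota\le i_{max}$, and let $s_\iota$ be the unique solution in $[h,s_0]$ of $H(s_\iota,\iota)=H(s_0,i_0)$. Then $C_B(\iota)$ equals
$$\Phi_B(\iota):=G(\sigma(h,\iota))-\frac{b\,(s_\iota-h)^2}{2}+\frac{(\sqrt{s_\iota}-\sqrt h)^2}{\gamma\iota}.$$

**Proposition 3.** Let $\lambda:=\gamma^{-1}\sqrt{27\kappa\gamma_1/8}$ and $\sigma_j:=\sigma(h,j)$, and set
$$U(j):=\lambda(i_{max}-j)+b\,[Q(h,j)-Q(\sigma_j,0)]+a(s_0+i_0-\sigma_j).$$
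Then
$$C_{opt}\ge C^*:=\min_{0\le j\le i_{max}}U(j).$$

The functions $\Phi_A$, $\Phi_B$ and $U$ are compact forms of the expressions in [1, Eqs. (4), (5) and Proposition 3]. The end of the Appendix checks this and lists the misprints that we correct. We thus recover the two main theorems of [1].

**Theorem 1.** In the setting of Section II,
$$\inf_{\rho>0}C_A(\rho)-C_{opt}\le\inf_{1<\rho\le s_0/h}\Phi_A(\rho)-C^* .$$

*Proof.* Proposition 1 gives $\inf C_A\le\inf\Phi_A$, and Proposition 3 gives $C_{opt}\ge C^*$. ∎

**Theorem 2.** In the setting of Section II,
$$\inf_{\iota>0}C_B(\iota)-C_{opt}\le\min_{i_0\le\iota\le i_{max}}\Phi_B(\iota)-C^* .$$

*Proof.* Argue in the same way, with Proposition 2 in place of Proposition 1. ∎

**Remark 1 (Other targets).** The ranges above are those for which [1] displays formulas. The same argument gives the cost of every other target, so the right-hand sides of both theorems can be extended to all targets.

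- If $\rho>s_0/h$ or $\iota>i_{max}$, no lockdown occurs, and the cost is $G(\sigma(s_0,i_0))$.
- If $\iota<i_0$, the first phase has $w=1$, $s=s_0$ and $\dot i=-\gamma i$. It contributes $\gamma^{-1}\ln(i_0/\iota)-bs_0(i_0-\iota)$ to (4). The cost is this term plus $\Phi_B(\iota)$, evaluated with $s_\iota:=s_0$.
- If $\rho\le1$, the state still follows (5), and $C_A(\rho)=G(\sigma(\rho h,i_\rho))+K_\rho(s_0,i_0)$ provided $i_\rho\ge0$. Indeed, for $i_\rho>0$ the lockdown ends in finite time. For $i_\rho=0$ the state tends to $(\rho h,0)$, so $s_\infty=\rho h=\sigma(\rho h,0)$ and the same substitution applies. For $i_\rho<0$ we have $s_\infty>\rho h$, so $L$ is bounded away from zero and $C_A(\rho)=\infty$.

## V. CONCLUSION

The infinite-horizon bounds of [1] follow from the three derivatives (3), one change of variable, and the inequality of arithmetic and geometric means. The identity (4) holds for every control, so it is available for other feedback rules too. It would be interesting to use it to determine for which parameters Policy B is cheaper than Policy A.

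## REFERENCES

[1] L. Cianfanelli, F. Parise, D. Acemoglu, G. Como, and A. Ozdaglar, "Lockdown interventions in SIR models: Is the reproduction number the right control variable?" in *IEEE Conference on Decision and Control*, 2021. arXiv:2112.06546.

[2] W. O. Kermack and A. G. McKendrick, "A contribution to the mathematical theory of epidemics," *Proc. Roy. Soc. London A*, vol. 115, pp. 700–721, 1927.

[3] F. Alvarez, D. Argente, and F. Lippi, "A simple planning problem for COVID-19 lockdown, testing, and tracing," *American Economic Review: Insights*, vol. 3, no. 3, pp. 367–382, 2021.

[4] D. Acemoglu, V. Chernozhukov, I. Werning, and M. D. Whinston, "Optimal targeted lockdowns in a multigroup SIR model," *American Economic Review: Insights*, vol. 3, no. 4, pp. 487–502, 2021.

[5] L. Miclo, D. Spiro, and J. W. Weibull, "Optimal epidemic suppression under an ICU constraint," *Journal of Mathematical Economics*, vol. 101, 102669, 2022.

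[6] P.-A. Bliman, M. Duprez, Y. Privat, and N. Vauchelet, "Optimal immunity control by social distancing for the SIR epidemic model," arXiv:2006.05733, 2020.

[7] L. Freddi and D. Goreac, "Infinite horizon optimal control of a SIR epidemic under an ICU constraint," arXiv:2306.10513, 2023.

[8] C. Vargas-De-León, "Constructions of Lyapunov functions for classic SIS, SIR and SIRS epidemic models with variable population size," *Foro-Red-Mat*, vol. 26, 2009.

## APPENDIX

### Proof of Proposition 1

By Lemma 2, the lockdown ends at $(p,i_\rho)$. Lemma 1 then gives
$$C_A(\rho)=G(\sigma(p,i_\rho))+K_\rho(s_0,i_0).$$
The denominator of the integrand in (6) is $(\rho-1)(m-x)$, and $(1-\sqrt{p/x})/(m-x)$ has the primitive $-\ln(m-x)-2\sqrt{p/m}\,\operatorname{artanh}\sqrt{x/m}$. ∎

### Proof of Proposition 2

The uncontrolled trajectory conserves $H$ and, by Lemma 1, reaches $s=h$, where $i=i_{max}$. It therefore first meets $i=\iota$ at $s=s_\iota$. By Lemma 2 with $\rho=1$, the lockdown then leads to $(h,\iota)$, and Lemma 1 gives
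$$C_B(\iota)=G(\sigma(h,\iota))+K_1(s_\iota,\iota).$$
Finally, $\int_h^{s_\iota}(1-\sqrt{h/x})\,dx=(\sqrt{s_\iota}-\sqrt h)^2$. ∎

### Proof of Proposition 3

Take a control of finite cost that vanishes whenever $s\le h$. By Lemma 1, there is a first time $\tau$ with $s(\tau)=h$, and $s_\infty=\sigma_j$ for $j:=i(\tau)$. By (3), $H$ is nonincreasing, and over $[0,\tau]$ it drops by $H(s_0,i_0)-H(h,j)=i_{max}-j$. Hence $j\le i_{max}$.

The AM–GM inequality for $2L,\,2-L,\,2-L$ gives $L(2-L)^2\le\frac{32}{27}$, so $L\ge\frac{27}{32}w^2$. Thus
$$L+\kappa\gamma_1i^2\ \ge\ \tfrac{27}{32}w^2+\kappa\gamma_1i^2\ \ge\ \lambda\gamma\, wi\ =\ -\lambda\dot H .$$
We use this before $\tau$. After $\tau$, (3) gives $L+\kappa\gamma_1i^2=-b\dot Q$, and at all times it gives $\kappa\gamma_0i=-a\frac{d}{dt}(s+i)$. Therefore
$$C(L)\ \ge\ -\lambda\int_0^\tau\dot H\,dt-b\int_\tau^\infty\dot Q\,dt+a(s_0+i_0-\sigma_j)\ =\ U(j)\ \ge\ C^*. \qquad ∎$$

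### Agreement with the expressions in [1]

The proofs above do not use this subsection. It only confirms that the statements coincide with those of [1].

For a phase from $(s_1,i_1)$ to $(s_2,i_2)$, let $d:=s_1+i_1-s_2-i_2$ be the increase of $r$, and let $\Delta Q:=Q(s_1,i_1)-Q(s_2,i_2)$. On an uncontrolled phase, [1] expresses $\gamma\int i^2dt$ as
$$\tfrac{h^2}{2}\big(\ln^2s_1-\ln^2s_2\big)-h(s_1-s_2)+(s_1+i_1-h\ln s_1)\,d .$$
Since $h\ln s_2=h\ln s_1-d$, this equals $(s_1+i_1)d-\frac12d^2-h(s_1-s_2)=\Delta Q$.

On the phase of Lemma 2, we have $s_1-\rho h=\rho d$ and $i_2-i_1=(\rho-1)d$, so
$$\Delta Q-\frac{(s_1-\rho h)^2}{2\rho}=\frac{(i_1+i_2)\,d}{2}.$$
The right-hand side is $(i_2^2-i_1^2)/(2(\rho-1))$ for Policy A and $\iota(s_\iota-h)$ for Policy B. These are the values of $\gamma\int i^2dt$ used in [1]. Summed over the phases, the terms $\Delta Q$ telescope to the bracket in $G$.

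The term of $G$ containing $a$ is the linear infection cost in [1], and the last terms of $\Phi_A$ and $\Phi_B$ are the economic costs there, with $m=\tilde\nu$. The three terms of $U$ are, in order, $2U_{12}^I$, $U_{22}^{II}$ and $U_3$.

The comparison uses the following corrections, written in the notation of [1].

1. In [1, Eq. (4)], $\nu$ should be $\rho/(\rho-1)$, as in the appendix of [1], and $r(t^*)$ should be $1-s(t^*)-i(t^*)$ with $i(t^*)=i_\rho$.
2. In [1, Eq. (5)], the equation for $s(\tau_1)$ should have the factor $\beta/\gamma$ instead of $1/\gamma$, again as in the appendix of [1].
3. In [1, Proposition 3], $U_{22}^{II}$ should carry the factor $\kappa\gamma_1$, since the proof there defines it as $\int_{t^*}^\infty\kappa\gamma_1i^2dt$. When $\kappa\gamma_1\ge1$, as for the parameters of [1, Fig. 1], the bound without this factor is weaker and also follows from Proposition 3. In general the factor is needed. Without it, for $\gamma_1>0$ and $\kappa\to0$, the bound would be at least of order $\sqrt\kappa$, by its first term for $j\le i_{max}/2$ and by its second term otherwise. The control $L\equiv0$, however, costs only $O(\kappa)$.
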